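\documentclass[12pt]{amsart}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Oatt}{\Omega_{\mathrm{att}}}
\newcommand{\Odis}{\Omega_{\mathrm{dis}}}

\title[Indivisible individuals and several attributes]{Measuring Polarization with Indivisible Individuals and Several Attributes}
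\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the identification--alienation indices that satisfy the four axioms of Duclos, Esteban and Ray (2004) when every group has a whole number of members and individuals are described by $n$ attributes. If the groups in the axioms have disjoint ranges in every attribute, and the population is not bounded, then alienation is a weighted Manhattan distance and identification is a power $\alpha\in[\frac1{4n},\frac1n]$ of the density. For $n=1$ this is the classical family, which disproves a conjecture of Crespo and Ravent\'os-Pujol. If the groups are only required to have disjoint supports, no such index satisfies the axioms for $n\ge2$. On the line, indivisibility does produce new indices once population invariance is dropped.
\end{abstract}

\maketitle

\section*{Introduction}

Since the work of Esteban and Ray~\cite{ER}, polarization has been measured by adding up antagonisms, each of which depends on how strongly an individual identifies with her peers and on how far she is from the other person. Duclos, Esteban and Ray~\cite{DER} (DER in what follows) carried this model over to densities on the line. They proved that four axioms leave only the multiples of
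\[
\iint f(x)^{1+\alpha}f(y)\,|x-y|\,dx\,dy,\qquad \tfrac14\le\alpha\le1.
\]

Two assumptions limit this theorem. The first is that a group can contain an arbitrarily small fraction of a person. Crespo and Ravent\'os-Pujol~\cite{CR} recently reformulated the discrete model of~\cite{ER,KNS} for whole individuals and found that every convex alienation function becomes admissible. They observed that the proof by DER also relies on vanishing groups, and they conjectured that new indices would appear in the continuous model once such groups are excluded. The second assumption is that individuals differ in a single attribute, a limitation already acknowledged in~\cite[p.~823]{ER}. We remove both assumptions and obtain three results.

First, we characterize the admissible indices in every dimension. The axioms speak of separate groups, and in $\R^n$ one has to say what this means. Suppose that it means that their ranges are disjoint in every attribute. Then, with no bound on the population, the axioms hold exactly for
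\[
\iint f(x)^{1+\alpha}f(y)\sum_{j=1}^n w_j|x_j-y_j|\,dx\,dy,\qquad w_j>0,\quad \frac1{4n}\le\alpha\le\frac1n
\]
(Theorem~\ref{manhattan}). No metric is assumed: antagonism may be any continuous function of the density at $x$ and of the vector $x-y$, subject to symmetry and positivity. We also treat a general class of notions of separation. Each of them forces alienation to be piecewise linear (Theorem~\ref{general}), so none admits the Euclidean distance for $n\ge2$. If separation only means that supports are disjoint, the axioms are inconsistent for $n\geq 2$, even for spherical groups (Theorem~\ref{impossible}).

Second, the case $n=1$ shows that the conjecture in~\cite{CR} is false (Corollary~\ref{conjecture}). Alienation must be linear even if no society has more than twelve members. The only effect of a bound $N\ge12$ on the population is to lower the endpoint $\frac14$ by at most $\frac1{4N}$.

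Third, we show that the objection in~\cite{CR} to the original proof is nevertheless well founded. On the line, the first three axioms admit indices with nonlinear alienation that owe their admissibility to indivisibility (Proposition~\ref{without}). Only the fourth axiom, population invariance, eliminates them.

For this reason we cannot follow DER, who obtain linearity first and use population invariance afterwards. We take the opposite order, as~\cite{CR} does in the discrete case. The argument there places many groups with the same identification at almost the same point. This cannot be done with densities, because a whole individual at a given density occupies a fixed volume. We use instead two distant groups whose effects on a third one cancel by symmetry. We then replace the small groups of DER by narrow ones. The tests with uniform groups, and the role of the uniform density as the worst case for $\alpha$, come from~\cite{DER}.

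There are several earlier approaches to multidimensional polarization. Anderson~\cite{And} proposes a version of the DER formula based on the Euclidean distance. Permanyer~\cite{Per} extends the DER axioms to populations divided into given social groups, and Gigliarano and Mosler~\cite{GM} build indices from inequality within and between groups. Srisuma and Vesperoni~\cite{SV} characterize an index in which antagonism depends on distance alone. Huremovi\'c and Ozkes~\cite{HO} extend the theorem of~\cite{ER} to finitely many groups on a network with a given distance. We know of no earlier characterization by the DER axioms for densities on $\R^n$, $n\ge2$, with or without indivisibility.

Section~\ref{model} sets up the model. Section~\ref{structure} derives the form of identification, and Section~\ref{effect} derives that of alienation. Section~\ref{indices} contains the characterizations. Section~\ref{compare} compares the resulting indices with two families that violate the axioms.

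\section{The Model by Duclos, Esteban and Ray}\label{model}

We state the model directly for $n\ge1$ attributes and for whole individuals.

\subsection{Groups and societies}

A \emph{group}, or basic density, is a bounded function $g:\R^n\to\R_+$ with compact support and positive integral that is symmetric about a point, its \emph{center}, and is unimodal in the sense that all sets $\{g>s\}$ are convex. Its \emph{size} is $\int g$. It is \emph{spherical} if it depends only on the Euclidean distance to its center. Two groups have the \emph{same root} if $g(x)=a\,h(bx+v)$ for some $a,b>0$ and $v\in\R^n$. For $0<\lambda\le1$, the \emph{$\lambda$-squeeze} of a group with center $x$ is
\[
g^\lambda(y)=\lambda^{-n}g\bigl(x+(y-x)/\lambda\bigr).
\]
It has the same size and center as $g$, and its support is contained in that of $g$.

\begin{definition}
A \emph{separation rule} is an open dense set $\Omega\subseteq\R^n\setminus\{0\}$ such that $t\Omega=\Omega$ for all $t\ne0$. Two groups $g,h$ are \emph{separated} if $x-y\in\Omega$ for all $x\in\supp g$ and $y\in\supp h$.
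\end{definition}

The two main examples are
\[
\Odis=\R^n\setminus\{0\},\qquad \Oatt=\{z\in\R^n: z_j\ne0\text{ for all }j\}.
\]
The first asks for disjoint supports, and the second for disjoint ranges in every attribute. For $n=1$ there is only one rule, and it is the one used by DER.

Throughout the paper we fix a rule $\Omega$ and a bound $N\in\{12,13,\dots\}\cup\{\infty\}$.

\begin{definition}
A \emph{society} is a finite sum of pairwise separated groups whose sizes are positive integers adding up to at most $N$.
\end{definition}

The conjecture in~\cite[Section~6]{CR} concerns the removal of basic densities of arbitrarily small size. It corresponds to $n=1$ and $N=\infty$.

\subsection{Indices induced by antagonism}

\begin{definition}\label{antagonism}
An \emph{antagonism function} is a continuous function $T:\R_+\times\R^n\to\R_+$ such that:
\begin{itemize}
\item $T(i,-z)=T(i,z)$;
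\item $T(0,z)=T(i,0)=0$;
\item $T(i,z)>0$ whenever $i>0$ and $z\ne0$.
\end{itemize}
The \emph{index} induced by $T$ is
\begin{equation}\label{index}
P(f)=\iint T\bigl(f(x),x-y\bigr)f(x)f(y)\,dx\,dy.
\end{equation}
\end{definition}

No monotonicity is required. For two groups, put
\[
A(g,h)=\iint T\bigl(g(x),x-y\bigr)g(x)h(y)\,dx\,dy,\qquad W(g,h)=A(g,h)+A(h,g).
\]
The groups of a society have disjoint supports, so
\begin{equation}\label{decomposition}
P\Bigl(\sum_k g_k\Bigr)=\sum_kP(g_k)+\sum_{k<l}W(g_k,g_l).
\end{equation}

\subsection{The axioms}

These are the axioms of DER, restricted to societies. The mirror image of $g$ is $y\mapsto g(-y)$.

\begin{axiom}
If a society consists of one group, squeezing it does not increase $P$.
\end{axiom}

\begin{axiom}
Let a society consist of three groups with the same root: one centered at $0$, one centered at $x$, and the mirror image of the latter. Applying the same squeeze to the two side groups does not decrease $P$.
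\end{axiom}

\begin{axiom}
Let a society consist of four groups with the same root: two centered at $se$ and $te$, where $e\in\R^n$ and $0<s<t$, and their mirror images. Sliding the inner groups to $\pm s'e$, where $s<s'<t$, strictly increases $P$, provided that the groups stay separated along the way.
\end{axiom}

\begin{axiom}
Let $F,G$ be societies with the same population, and let $p$ be a positive integer such that $pF,pG$ are societies. If $P(F)\ge P(G)$, then $P(pF)\ge P(pG)$.
\end{axiom}

\section{The Structure of Antagonism Functions Compatible with Axioms 3 and 4}\label{structure}

In this section we show that identification enters through a power. Axiom~4 only says that $P(pF)$ is some function of $P(F)$. We first prove that this function is affine for large values of $P$, which exist by Axiom~3. We then recover $T$ pointwise by changing the shape of a single individual.

Fix $e\in\Omega$, and let $b_s$ be the indicator function of the ball of volume one centered at $se$. This is a group of size one. Since $\Omega$ is an open cone, there is $s_0>0$ such that $b_s$ and $b_u$ are separated whenever $|s-u|\ge s_0$. For the same reason, $b_t$ is separated from any fixed group when $|t|$ is large. Define
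\[
\omega(s)=W(b_0,b_s)=2\int T(1,z)\,(b_0*b_0)(z-se)\,dz.
\]
Then $\omega$ is even and $W(b_u,b_s)=\omega(s-u)$. Moreover, $\omega$ is continuously differentiable, because $T(1,\cdot)$ is continuous and $b_0*b_0$ is Lipschitz with compact support.

\begin{lemma}\label{unbounded}
If Axiom~3 holds for spherical groups, then $\omega$ is unbounded on $[s_0,\infty)$.
\end{lemma}

\begin{proof}
Apply Axiom~3 to $b_{-t}+b_{-s}+b_s+b_t$. For $s_0\le s<s'\le t-s_0$ it gives
\begin{equation}\label{slide}
\omega(2s)+2\omega(t-s)+2\omega(t+s)<\omega(2s')+2\omega(t-s')+2\omega(t+s').
\end{equation}
Suppose that $\omega$ is bounded. Average \eqref{slide} over $t\in[R,2R]$. The averages of the four terms containing $t$ differ from one another by $O(1/R)$, so letting $R\to\infty$ yields $\omega(2s)\le\omega(2s')$. Hence $\omega$ is non-decreasing on $[2s_0,\infty)$ and has a finite limit.

Now take $s=t-a$ and $s'=t-a'$ with $a>a'\ge s_0$, and let $t\to\infty$. We get $\omega(a)\le\omega(a')$. Thus $\omega$ is constant on $[2s_0,\infty)$. This contradicts \eqref{slide} when $t-s'\ge2s_0$.
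\end{proof}

\begin{theorem}\label{power}
Suppose that $P$ satisfies Axiom~3. Then it satisfies Axiom~4 if and only if
\[
T(i,z)=i^\alpha K(z)
\]
for some $\alpha>0$, where $K=T(1,\cdot)$. This form is necessary even if both axioms are imposed only on societies of spherical groups.
\end{theorem}

\begin{proof}
If $T$ has this form, then $P(pF)=p^{2+\alpha}P(F)$ and Axiom~4 holds.

For the converse, fix $p\in\{2,3\}$, and let $\mathcal S$ be the set of societies made of four spherical groups of size one. Since $N\ge12$, Axiom~4 applies to them. Using it in both directions, we obtain a function $\Psi$ such that
\[
P(pF)=\Psi\bigl(P(F)\bigr)\qquad(F\in\mathcal S).
\]
Note that $F\mapsto P(pF)$ is the index induced by $T_p(i,z)=p^2T(pi,z)$. Let $\omega_p$ be defined from $T_p$ as $\omega$ was defined from $T$.

\smallskip
\emph{Step 1: $\Psi$ is affine on a half-line.}
By Lemma~\ref{unbounded} there is $s_1>s_0$ with $\omega'(s_1)\ne0$. For $t\ge s_1+s_0$ and $|u|<s_1-s_0$, consider
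\[
F_{t,u}=b_u+b_{s_1}+b_t+b_{-t}\in\mathcal S.
\]
The terms of $P(F_{t,u})$ that depend on $u$ are $\omega(s_1-u)+\omega(t-u)+\omega(t+u)$. At $u=0$ the derivatives of the last two cancel. Therefore
\[
\frac{\partial}{\partial u}P(F_{t,u})\Big|_{u=0}=-\omega'(s_1),\qquad
\frac{\partial}{\partial u}P(pF_{t,u})\Big|_{u=0}=-\omega_p'(s_1).
\]
By the inverse function theorem, $\Psi$ is defined near $P(F_{t,0})$ and is differentiable there, with derivative
\[
c=\omega_p'(s_1)/\omega'(s_1).
\]
This number does not depend on $t$. The function $t\mapsto P(F_{t,0})$ is continuous and at least $\omega(2t)$, so its range contains a half-line $[v_0,\infty)$. Consequently $\Psi(v)=cv+c_0$ for all $v\ge v_0$ and some constant $c_0$.

\smallskip
\emph{Step 2: the distant groups can be removed.}
Let $S=T_p-cT$, and define $P_S$ and $W_S$ by using $S$ in place of $T$. By Step~1, $P_S(F)=c_0$ for every $F\in\mathcal S$ with $P(F)\ge v_0$.

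Let $g,g',h,h'$ be spherical groups of size one, with each of $g,g'$ separated from each of $h,h'$. Choose a large $t$ such that $b_t$ and $b_{-t}$ are separated from all four and from each other, and $\omega(2t)\ge v_0$. Then $P_S$ equals $c_0$ at $g+h+b_t+b_{-t}$, and also after replacing $g$ by $g'$, $h$ by $h'$, or both. Taking the alternating sum of these four values and using \eqref{decomposition}, we obtain
\begin{equation}\label{double}
W_S(g,h)-W_S(g,h')=W_S(g',h)-W_S(g',h').
\end{equation}

\smallskip
\emph{Step 3: $S=0$.}
Fix $z,z'\in\Omega$. Let $h,h'$ be uniform groups of size one on small closed balls contained in $\Omega$ and centered at $z,z'$. They are separated from every group supported close enough to $0$. The left-hand side of \eqref{double} equals $\int g(x)\Lambda(g(x),x)\,dx$, where
\begin{align*}
\Lambda(i,x)={}&\int S(i,x-y)\bigl(h(y)-h'(y)\bigr)\,dy\\
&+\int\bigl[S(h(y),y-x)h(y)-S(h'(y),y-x)h'(y)\bigr]\,dy.
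\end{align*}
The function $\Lambda$ is continuous, and its second term does not depend on $i$.

For $i>0$ and small $\mu>0$, let $g_i$ equal $(1-\mu)/\mu$ on the ball of volume $\mu$ centered at $0$, equal $i$ on the adjacent spherical shell of volume $\mu/i$, and vanish elsewhere. This is a spherical group of size one. Apply \eqref{double} to $g_i$ and $g_j$ with the same $\mu$. The contributions of the central ball are identical and cancel. What remains says that the mean of $\Lambda(i,\cdot)$ over the shell of $g_i$ equals the mean of $\Lambda(j,\cdot)$ over the shell of $g_j$. Letting $\mu\to0$ gives $\Lambda(i,0)=\Lambda(j,0)$.

Now let $j\to0$. Since $S(0,\cdot)=0$ and $S(i,\cdot)$ is even,
\[
\int S(i,y)\bigl(h(y)-h'(y)\bigr)\,dy=0.
\]
Shrinking the supports of $h$ and $h'$ gives $S(i,z)=S(i,z')$. Letting $z'\to0$ within $\Omega$ gives $S(i,z)=0$. As $\Omega$ is dense, $S=0$.

\smallskip
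\emph{Step 4: the power form.}
We have found constants $c_2,c_3$, necessarily positive, with $T(pi,z)=c_pT(i,z)$ for $p=2,3$. Write $c_2=2^\alpha$. For $z\ne0$, the continuous function
\[
\chi(s)=\log T(\exp s,z)-\alpha s
\]
has period $\log2$, so it is bounded. The difference $\chi(s+\log3)-\chi(s)$ is constant, and boundedness forces it to be zero. A continuous function with two incommensurable periods is constant. Hence $T(i,z)=i^\alpha T(1,z)$ for $i>0$. Finally, $\alpha>0$ because $T(i,z)\to0$ as $i\to0$.
\end{proof}

\section{The Effect of Axioms 1--3 on Alienation and Identification}\label{effect}

Throughout this section $T(i,z)=i^\alpha K(z)$ is an antagonism function with $\alpha>0$. We call $K$ the \emph{alienation function}.

A \emph{body} is a compact convex set $C=-C$ with non-empty interior, and $|C|$ is its volume. Let $u_{x,C}$ be the uniform group of size one on $x+C$, and let $M(x,C)$ be the mean of $K$ over $x+C$. By continuity of $K$, for any bodies $C,C'$,
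\begin{equation}\label{narrow}
\lim_{\varepsilon\to0}|\varepsilon C|^{\alpha}\,W(u_{y,\varepsilon C},u_{x,C'})=M(x-y,C').
\end{equation}
Thus the antagonism felt by a narrow group outweighs that felt by wide ones, although all of them have one member. This has no counterpart in the discrete model, where identification is determined by size.

\subsection{On Axiom 2}

\begin{proposition}\label{concave}
If $P$ satisfies Axiom~2, then
\begin{equation}\label{mean}
K(x)\ge M(x,C)\qquad\text{for every body $C$ with }x+C\subset\Omega,
\end{equation}
and $K$ is concave on every segment contained in $\Omega$. If Axiom~2 is imposed only on spherical groups, \eqref{mean} still holds when $C$ is a ball.
\end{proposition}

\begin{proof}
For small $\varepsilon$ we have $x+(1+\varepsilon)C\subset\Omega$. Also $2x+2C\subset\Omega$. So Axiom~2 applies to $u_{-x,C}+u_{0,\varepsilon C}+u_{x,C}$, and a $\lambda$-squeeze replaces the side groups by $u_{\pm x,\lambda C}$. In \eqref{decomposition}, the term $P(u_{0,\varepsilon C})$ is unchanged, and the terms involving only side groups do not depend on $\varepsilon$. Multiplying the change in $P$ by $|\varepsilon C|^\alpha$ and using \eqref{narrow}, we get $M(x,\lambda C)\ge M(x,C)$. Letting $\lambda\to0$ proves \eqref{mean}.

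If the segment $[x-v,x+v]$ lies in $\Omega$, let $C$ be a cylinder with axis $[-v,v]$ and let its radius tend to zero. We obtain
\[
K(x)\ge\frac12\int_{-1}^1K(x+tv)\,dt.
\]
This implies concavity. Otherwise, on some segment in $\Omega$, the difference between $K$ and its chord would have a negative minimum, and the inequality would fail at the first point where that minimum is attained.
\end{proof}

\subsection{On Axiom 3}

We say that $K$ is \emph{$\Omega$-linear} if on each connected component of $\Omega$ it coincides with a linear form.

\begin{proposition}\label{linear}
If $P$ satisfies Axioms~2 and~3, then $K$ is $\Omega$-linear.
\end{proposition}

\begin{proof}
Let $e\in\Omega$, and let $C$ be any closed ball centered at $0$ with $e+C\subset\Omega$. For small $\varepsilon$ we have $re+(1+\varepsilon)C\subset\Omega$ for all $r\ge1$. By Proposition~\ref{concave}, for each $z\in C$ the function $r\mapsto K(re+z)$ is concave on $[1,\infty)$. So is the average $\varphi(r)=M(re,C)$.

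Fix $t>2$. Take outer groups $u_{\pm te,\varepsilon C}$ and inner groups $u_{\pm se,C}$, and slide from $s=1$ to $s=t-1$. The groups stay separated. Multiplying the change in $P$ by $|\varepsilon C|^\alpha$ and letting $\varepsilon\to0$, we get from Axiom~3 and \eqref{narrow} that
\[
\varphi(t-1)+\varphi(t+1)\le\varphi(1)+\varphi(2t-1).
\]
The values at $t-1$ and $t+1$ of the chord of $\varphi$ over $[1,2t-1]$ add up to the right-hand side. Hence the concave function $\varphi$ meets this chord at an interior point, and is therefore affine on $[1,2t-1]$. As $t$ is arbitrary, it is affine on $[1,\infty)$.

It follows that $r\mapsto K(re+z)$ is affine on $[1,\infty)$ for every $z\in C$. Indeed, for $r,r'\ge1$, the quantity
\[
2K\bigl(\tfrac{r+r'}2e+z\bigr)-K(re+z)-K(r'e+z)
\]
is non-negative, is continuous in $z$, and has mean zero over $C$.

Take first $z=0$, and replace $e$ by its small positive multiples. We find that $r\mapsto K(re)$ is affine on $(0,\infty)$. Since $K(0)=0$, we have $K(re)=rK(e)$ for $r>0$, and by density this holds for every $e\in\R^n$. For general $z\in C$, the slope of $r\mapsto K(re+z)$ is then $\lim_{r\to\infty}K(e+z/r)=K(e)$. We have proved that
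\begin{equation}\label{additive}
K(x+re)=K(x)+rK(e)\qquad(x\in e+C,\ r\ge0).
\end{equation}

Finally, let $U$ be an open ball of radius $\rho$ such that the concentric closed ball of radius $3\rho$ lies in $\Omega$. For all $x,e\in U$, \eqref{additive} applies with $C$ of radius $2\rho$. Together with homogeneity it gives
\[
K\bigl((1-\theta)x+\theta e\bigr)=(1-\theta)K(x)+\theta K(e)\qquad(0\le\theta<1).
\]
Thus $K$ is affine on $U$, and by homogeneity it is linear there. Linear forms that agree on an open set are equal, so the same form serves throughout each component of $\Omega$.
\end{proof}

\subsection{On Axiom 1 and the range of the exponent}

When $K$ is $\Omega$-linear, the effect of each transformation can be computed exactly. For a group $g$, write
\[
B(g)=\int g^{1+\alpha},\qquad D(g)=\E\,K(X-Y),
\]
where $X$ and $Y$ are independent, with densities proportional to $g^{1+\alpha}$ and $g$.

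\begin{proposition}\label{exact}
Let $K$ be $\Omega$-linear and put $\beta=n\alpha$. Then:
\begin{enumerate}
\item Axiom~1 holds if and only if $\beta\le1$.
\item Axiom~2 holds if and only if
\begin{equation}\label{condition}
(1-\beta)\,m\,D(g)\le\beta\,(2m+m_0)\,K(x)
\end{equation}
for every society described in that axiom. Here $g$ is the side group centered at $x$, $m$ is its size, and $m_0$ is the size of the central group.
\item Axiom~3 holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $g,h$ be separated groups with centers $x,y$. The set $\supp g-\supp h$ is convex and contains $x-y$, so $K$ is given on it by a single linear form. Since $g^{1+\alpha}$ and $h$ are symmetric about their centers,
\begin{equation}\label{cross}
A(g,h)=B(g)\,K(x-y)\int h.
\end{equation}
Moreover, $K$ is positively homogeneous of degree one, so
\[
P(g)=B(g)D(g)\int g,\qquad B(g^\lambda)=\lambda^{-\beta}B(g),\qquad D(g^\lambda)=\lambda D(g).
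\]
In particular $P(g^\lambda)=\lambda^{1-\beta}P(g)$ with $P(g)>0$, which proves (1).

In Axiom~2, the antagonism felt by the central group does not change, by \eqref{cross}. After a $\lambda$-squeeze, polarization is therefore
\begin{equation}\label{squeeze}
\text{constant}+2B(g)\,\lambda^{-\beta}\bigl[\lambda mD(g)+(2m+m_0)K(x)\bigr].
\end{equation}
Its derivative has the sign of $(1-\beta)\lambda mD(g)-\beta(2m+m_0)K(x)$. If \eqref{condition} holds, this is non-positive on $(0,1]$. If \eqref{condition} fails, a slight squeeze lowers polarization. This proves (2).

In Axiom~3, the antagonism between inner and outer groups is a fixed multiple of $K((t-s)e)+K((t+s)e)=2tK(e)$. The antagonism between the two inner groups is a positive multiple of $s$. This proves (3).
\end{proof}

\section{The Polarization Indices that Satisfy the Model}\label{indices}

Combining Theorem~\ref{power} with Propositions~\ref{linear} and~\ref{exact} gives the answer for every separation rule.

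\begin{theorem}\label{general}
Let $n\ge1$ and $12\le N\le\infty$, and let $\Omega$ be a separation rule. An index of the form \eqref{index} satisfies Axioms~1--4 if and only if $T(i,z)=i^\alpha K(z)$, where $K$ is $\Omega$-linear, $0<\alpha\le1/n$, and \eqref{condition} holds for every society described in Axiom~2. The last condition is automatic when $\alpha=1/n$.
\end{theorem}

We now make this explicit for the two main rules.

\subsection{Groups that differ in every attribute}

Define
\[
\beta_\infty=\frac14,\qquad \beta_N=\frac{2k}{8k+3}\quad\text{with }k=\Bigl\lfloor\frac{N-1}2\Bigr\rfloor\quad(N<\infty).
\]
In both cases, $\beta_N$ is the supremum of $2m/(8m+3)$ over the positive integers $m$ with $2m+1\le N$.

\begin{theorem}\label{manhattan}
Let $n\ge1$, $12\le N\le\infty$ and $\Omega=\Oatt$. An index of the form \eqref{index} satisfies Axioms~1--4 if and only if
\[
T(i,z)=i^\alpha\sum_{j=1}^nw_j|z_j|,\qquad w_1,\dots,w_n>0,\qquad\frac{\beta_N}n\le\alpha\le\frac1n.
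\]
\end{theorem}

\begin{proof}
The components of $\Oatt$ are the open orthants. A continuous $\Oatt$-linear function $K$ is linear on each closed orthant. If it is also even, then $K(z)=\sum_jw_j|z_j|$, where $w_j$ is its value at the $j$th unit vector. Conversely, every such function is $\Oatt$-linear, and it is positive away from $0$ exactly when all $w_j>0$. By Theorem~\ref{general}, it remains to show that, for $0<\beta\le1$, condition \eqref{condition} holds for all the societies of Axiom~2 if and only if $\beta\ge\beta_N$.

Assume that $\beta\ge\beta_N$. Let the side group $g$ have range $[x_j-\delta_j,x_j+\delta_j]$ in attribute $j$. The central group contains $0$ in its support, so separation gives $\delta_j<|x_j|$. We claim that
\begin{equation}\label{twothirds}
\E|X_j-Y_j|\le\tfrac23\delta_j.
\end{equation}
The upper level sets of $g$ and $g^{1+\alpha}$ are convex and symmetric about $x$. Hence the laws of $X-x$ and $Y-x$ are mixtures of uniform distributions on bodies. By Brunn's theorem~\cite{Gar}, for $n\ge2$ the $(n-1)$th root of the volume of the parallel sections of a body is concave on its support. Therefore $X_j-x_j$ and $Y_j-x_j$ have even densities that are non-increasing on $\R_+$. For $n=1$ this is immediate. Each of these laws is thus a mixture of uniform distributions on intervals $[-a,a]$ with $a\le\delta_j$.

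Let $U,V$ be independent and uniform on $[-1,1]$. The function $(a,b)\mapsto\E|aU-bV|$ is convex and even in each variable, so it is non-decreasing in each on $\R_+$. As $\E|U-V|=\frac23$, claim \eqref{twothirds} follows. It gives $D(g)\le\frac23K(x)$. Since $m_0\ge1$, condition \eqref{condition} holds as soon as
\begin{equation}\label{threshold}
\tfrac23(1-\beta)m\le\beta(2m+1),\qquad\text{that is,}\qquad\beta\ge\frac{2m}{8m+3}.
\end{equation}
This is true because $2m+1\le N$.

Assume now that $\beta<\beta_N$, and choose $m$ with $2m+1\le N$ for which \eqref{threshold} fails. Let $C=[-1,1]^n$ and $x=(1+2\varepsilon)(1,\dots,1)$. Axiom~2 applies to the side groups $m\,u_{\pm x,C}$ and the central group $u_{0,\varepsilon C}$. Here $D(g)=\frac23\sum_jw_j$ and $K(x)=(1+2\varepsilon)\sum_jw_j$, so \eqref{condition} fails for small $\varepsilon$.
\end{proof}

\begin{corollary}\label{conjecture}
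Let $n=1$. If $N=\infty$, the indices that satisfy Axioms~1--4 with indivisible individuals are exactly those of DER. If $12\le N<\infty$, the only additional indices have the same formula with $\beta_N\le\alpha<\frac14$, and $\frac14-\beta_N\le\frac1{4N}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{manhattan}, and note that $\frac14-\beta_N=\frac3{4(8k+3)}$ and $8k+3\ge4N-5\ge3N$.
\end{proof}

\begin{remark}\label{sizes}
For $N=\infty$, Theorem~\ref{manhattan} does not depend on how indivisibility is formalized. Let the permitted sizes be any subset of $(0,\infty)$ containing the positive integers, such as $[1,\infty)$ or $(0,\infty)$, and allow real $p>0$ and unequal populations in Axiom~4. The axioms become stronger, so necessity is unaffected. Sufficiency also holds, since $\beta\ge\frac14$ and $D(g)\le\frac23K(x)$ imply \eqref{condition} for all $m,m_0>0$. In particular, the theorem extends that of DER to $\R^n$ in their own divisible setting.
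\end{remark}

The squeeze in Axiom~2 acts on all attributes at once. One may also require that polarization does not fall when the side groups contract about their centers in just one attribute. Call this \emph{Axiom~$2'$}. It limits the number of attributes.

\begin{corollary}\label{four}
Let $12\le N\le\infty$ and $\Omega=\Oatt$. An index satisfies Axioms~1--4 and~$2'$ if and only if it is one of those in Theorem~\ref{manhattan} with $\beta_N\le\alpha\le1/n$. Such an index exists if and only if $n\le4$.
\end{corollary}

\begin{proof}
Take an index from Theorem~\ref{manhattan} and put $D_j=w_j\E|X_j-Y_j|$. Contracting attribute $j$ by $\lambda$ preserves separation. It multiplies $B(g)$ by $\lambda^{-\alpha}$ and $D_j$ by $\lambda$, and it leaves the other $D_l$ unchanged. Differentiating as in \eqref{squeeze}, we see that Axiom~$2'$ amounts to
\[
(1-\alpha)mD_j\le\alpha\Bigl[m\sum_{l\ne j}D_l+(2m+m_0)K(x)\Bigr].
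\]
Since $D_j\le\frac23K(x)$, this holds when $\alpha\ge\beta_N$. For the converse, take the last society in the proof of Theorem~\ref{manhattan} and rescale all attributes other than $j$ by $\varepsilon$. As $\varepsilon\to0$, the inequality becomes \eqref{threshold} with $\alpha$ in place of $\beta$, so $\alpha\ge\beta_N$. The last assertion follows from $\frac15<\frac{10}{43}\le\beta_N\le\frac14$.
\end{proof}

\subsection{Groups with disjoint supports}

For $n\ge2$ the set $\Odis$ is connected, and a non-zero linear form cannot be even. Theorem~\ref{general} then leaves no index at all. One might blame the elongated groups used in Proposition~\ref{concave}, but they are not the cause.

\begin{theorem}\label{impossible}
Let $n\ge2$, $12\le N\le\infty$ and $\Omega=\Odis$. No index of the form \eqref{index} satisfies Axioms~2--4, even if they are imposed only on societies of spherical groups.
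\end{theorem}

\begin{proof}
By Theorem~\ref{power}, $T(i,z)=i^\alpha K(z)$ with $\alpha>0$. By Proposition~\ref{concave}, the continuous function $K$ satisfies \eqref{mean} for all balls that avoid the origin, so it is superharmonic on $\R^n\setminus\{0\}$.

Let $\kappa>0$ be the minimum of $K$ on the unit sphere. Put $\Gamma(r)=\log(1/r)$ if $n=2$, and $\Gamma(r)=r^{2-n}-1$ if $n\ge3$. For $0<r<1$, the function
\[
H_r(z)=\kappa\Bigl(1-\frac{\Gamma(\|z\|)}{\Gamma(r)}\Bigr)
\]
is harmonic on the annulus $r<\|z\|<1$, and $H_r\le K$ on its boundary. A superharmonic function on a bounded domain that is continuous up to the boundary attains its minimum on the boundary~\cite{AG}. Hence $H_r\le K$ on the annulus. Letting $r\to0$ gives $K(z)\ge\kappa$ for $0<\|z\|<1$. This is impossible, since $K$ is continuous and $K(0)=0$.
\end{proof}

\section{Comparing the Admissible Indices with Other Candidates}\label{compare}

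\subsection{Euclidean alienation}

The most direct extension of the DER formula takes $K(z)=\|z\|$. This function is strictly convex on every segment that is not collinear with the origin. By Proposition~\ref{concave}, for $n\ge2$ it violates Axiom~2 for every $\alpha>0$ and every separation rule. The same is true of any Mahalanobis distance.

\begin{example}
Let $n=2$. Take two groups of size one, uniform on unit squares centered at $\pm(1,1)$, and a third on a square of side $\varepsilon$ centered at the origin. Squeeze the side groups by one half. Their mean Euclidean distance to the origin falls. By \eqref{narrow}, if $\varepsilon$ is small enough, the Euclidean index reports less polarization, although both side groups have become more cohesive. With $K(z)=|z_1|+|z_2|$, formula \eqref{squeeze} is a constant plus $2\lambda^{-2\alpha}(\frac23\lambda+6)$. The squeeze strictly increases it for every $\alpha\in[\frac18,\frac12]$.
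\end{example}

The range of $\alpha$ also needs care. With any norm and $\alpha>1/n$, contracting a whole society toward a point makes the index tend to infinity. This applies to the customary value $\alpha=1$ as soon as there are two attributes.

\subsection{Indices without population invariance}

We finish by showing that indivisibility does matter for Axioms~1--3. In the following indices, distance is measured by the number of people who would fit between two individuals at the local density.

\begin{proposition}\label{without}
Let $n=1$. Let $\tau:\R_+\to\R_+$ be strictly convex and continuously differentiable, with $\tau(0)=0$, $0<\tau'(0)<\tau'(\infty)<\infty$, and
\[
\int_0^\infty\bigl(\tau'(\infty)-\tau'(u)\bigr)\,du\le\tau'(0).
\]
For instance, take $\tau(u)=2u+\exp(-u)-1$. Then the index induced by $T(i,z)=\tau(i|z|)$ satisfies Axioms~1--3. It violates Axiom~2 if groups of arbitrarily small size are permitted.
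\end{proposition}

\begin{proof}
A squeeze divides densities and multiplies distances by the same factor. Hence $P(g^\lambda)=P(g)$, and Axiom~1 holds.

For two separated groups, $W$ is a convex and strictly increasing function of the distance between their centers. In Axiom~3, convexity shows that the total antagonism between inner and outer groups does not decrease. The antagonism between the inner groups strictly increases. So Axiom~3 holds.

For Axiom~2, let $h$ be the central group, of size $m_0$. Write the side groups as the translates by $\pm x$, with $x>0$, of a group $g$ of size $m$ and support $[-\delta,\delta]$. Separation gives $x-z>\delta$ for all $z\in\supp h$. After a $\lambda$-squeeze, polarization is a constant plus $2(I_1+I_2+I_3)$, where
\begin{align*}
I_1(\lambda)&=\iint g(y)g(y')\,\tau\Bigl(g(y)\Bigl(\frac{2x}\lambda+y-y'\Bigr)\Bigr)\,dy\,dy',\\
I_2(\lambda)&=\iint g(y)h(z)\,\tau\Bigl(g(y)\Bigl(\frac{x-z}\lambda+y\Bigr)\Bigr)\,dy\,dz,\\
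I_3(\lambda)&=\iint g(y)h(z)\,\tau\bigl(h(z)(x-z+\lambda y)\bigr)\,dy\,dz,
\end{align*}
and the integrals are over the supports. Clearly $I_1'\le0$. Since $\int g^2\ge m^2/(2\delta)$ and $x>\delta$,
\[
I_2'(\lambda)\le-\frac{\tau'(0)}{\lambda^2}\,m_0\,x\int g^2\le-\frac{\tau'(0)\,m_0\,m^2}{2\lambda^2}.
\]
Put $\sigma=\tau'(\infty)-\tau'\ge0$. Symmetry and unimodality give $\int yg(y)\,dy=0$ and $|y|g(y)\le m/2$. Therefore
\begin{align*}
I_3'(\lambda)&=-\iint yg(y)\,h(z)^2\,\sigma\bigl(h(z)(x-z+\lambda y)\bigr)\,dy\,dz\\
&\le\frac m{2\lambda}\int h(z)\,dz\int_0^\infty\sigma(u)\,du\le\frac{\tau'(0)\,m_0\,m}{2\lambda}.
\end{align*}
Adding up,
\[
I_1'+I_2'+I_3'\le\frac{\tau'(0)\,m_0\,m}{2\lambda^2}\,(\lambda-m)\le0,
\]
because $\lambda\le1\le m$. This proves Axiom~2, and it is the only place where indivisibility is used.

Finally, keep the shapes fixed and let $m\to0$. Then $I_1'(1)+I_2'(1)=O(m^2)$. On the other hand, $I_3'(1)$ is a positive constant times $m$, because $\tau'$ is strictly increasing and $g$ is even. For small $m$, a slight squeeze therefore lowers polarization.
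\end{proof}

\section{Concluding Remarks}

Indivisibility enlarges the family of indices in the discrete model of~\cite{CR}, but under all four axioms it leaves the functional form of DER intact. The reason is that a density separates identification from size. A group cannot have less than one member, but it can be as concentrated as we wish, and under population invariance concentrated groups do the work of infinitesimal ones.

With several attributes, the choice of a distance is tied to the choice of which groups count as separate. Separation in every attribute leads to the Manhattan distance. Any other polyhedral norm is admissible with $\alpha=1/n$ for the rule formed by the open cones over its facets, by Theorem~\ref{general}. For these rules we have the exact condition \eqref{condition}, but we have not determined the admissible exponents in closed form. Nor have we classified all the indices that satisfy Axioms~1--3 with whole individuals. Proposition~\ref{without} shows that this class is strictly larger than its divisible counterpart on the line.

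\end{document}
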